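\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\begin{frontmatter}
\title{Discrete-Time Exploratory Mean-Variance Strategy Without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Cui, Li, Shi and Zhao (2023), which identifies the value function and the Gaussian optimal policy of the entropy-regularized mean-variance problem in discrete time. Completing one square splits the terminal cost of any policy into a separate quadratic charge for each period. Each charge is, up to constants, the logarithm of a Gaussian density, so the theorem follows from $\ln z\le z-1$. The proof needs no Bellman equation, trial value function, variational derivative or Gaussian entropy formula. It also gives uniqueness and allows history-dependent policies and dependent returns.
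\end{abstract}
\end{frontmatter}

\section{Introduction}

In the mean-variance (MV) model of \cite{Markowitz1952}, an investor looks for the least variable terminal wealth among those with a prescribed mean. \cite{LiNg2000} solved the multi-period problem by embedding it in a linear-quadratic (LQ) one, and \cite{ZhouLi2000} did so in continuous time. To describe an agent who learns while acting, \cite{WZZ2020} randomized the control and rewarded its entropy. \cite{WangZhou2020} applied this formulation to the continuous-time MV problem and found a Gaussian optimal policy.

\cite{Cui2023} obtained the discrete-time counterpart, in which only the mean and variance of the returns are specified. Their proof is a backward induction on Bellman's equation. At each stage they differentiate with respect to the density and normalize the resulting exponential. They then compute its moments and entropy and substitute these back to recover the value function. (We follow the arXiv version and have not compared it with the journal version of 2026.)

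Related entropy-regularized LQ problems in discrete time were solved by \cite{Ito2022}, \cite{Guo2023} and \cite{Li2024}. The two most economical arguments we know concern discounted infinite-horizon models. \citet[Theorem 2.1]{Diaz2025}, who allow multiplicative noise, insert a quadratic trial function into Bellman's equation, invoke a one-step minimization lemma of \cite{Guo2023}, evaluate the Gaussian entropy and match coefficients. \citet[Proposition 3.1]{Zhu2026}, who have additive noise, give a verification argument based on the soft Bellman equation and the Riccati equation. It expresses the excess cost of a policy as a sum of relative entropies, and it is the work closest to ours. Such identities are also known for finite Markov decision processes; see \cite{Mei2020} and \cite{ODonoghue2022}.

These two arguments, like that of \cite{Cui2023}, carry the entropy through a recursion in time, so they must produce a value function and show that it solves an equation. Our contribution is a proof in which this step does not occur. We first eliminate the dynamics, using a scalar linear recursion for a second moment that holds under every policy and involves neither entropy nor minimization. What remains is a sum of static problems, and the value and the optimal policy are read off together.

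Both tools are classical. Writing a quadratic cost as a constant plus squared deviations from a feedback rule is the completion-of-squares method of LQ control \citep[Chapter 8]{Astrom1970}; for related results on quadratic hedging, see \cite{Schweizer1995}. The other tool is Gibbs' inequality, used as in the textbook proof that the Gaussian maximizes entropy \citep{CoverThomas2006}. We claim only the shorter route to the theorem, and we prove both ingredients in full.

Section 2 describes the problem and states the main theorem. Section 3 recovers the policy improvement theorem of \cite{Cui2023} by the same method, and Section 4 concludes. The proofs are in the appendices, and \ref{app:main} contains the whole proof of the main theorem.

\section{Discrete-Time Exploratory Mean-Variance Problem}

\subsection{The classical problem}

There is a risk-free asset with gross return $r_f>0$ and a risky asset whose excess return $r_s$ in period $s$ has mean $a$ and variance $\sigma^2>0$. If the amount $u_s$ is held in the risky asset, wealth evolves by
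\begin{equation}\label{wealth}
x_{s+1}=r_fx_s+r_su_s,\qquad s=0,\dots,T-1.
\end{equation}
The investor minimizes $\mathrm{Var}(x_T)$ subject to $\E x_T=b$. With a Lagrange multiplier $w$, the objective becomes $\E(x_T-w)^2-(w-b)^2$. From now on $w\in\R$ is fixed.

\subsection{The exploratory problem}

Start at time $t$ with $x_t=x$, and let $\F_s$ be the history just before $u_s$ is drawn. A policy $\bpi=(\pi_t,\dots,\pi_{T-1})$ specifies the conditional density $\pi_s$ of $u_s$ given $\F_s$. It may depend on the whole history. (An unadorned $\pi$ denotes the usual constant.) Of the returns we require only that
\begin{equation}\label{moments}
\E[r_s\mid\F_s,u_s]=a,\qquad \E[r_s^2\mid\F_s,u_s]=a^2+\sigma^2 .
\end{equation}
This holds in the setting of \cite{Cui2023}, where each return is independent of the past and of the current action. For a temperature $\lambda>0$, the cost of $\bpi$ is
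\begin{equation}\label{cost}
J^{\bpi}(t,x;w)=\E\left[(x_T-w)^2+\lambda\sum_{s=t}^{T-1}\int_\R\pi_s(u)\ln\pi_s(u)\,du\right]-(w-b)^2 .
\end{equation}
A policy is \emph{admissible} if $\E x_T^2<\infty$, that is, if terminal wealth has finite variance. The proof will show that \eqref{cost} is then well defined in $(-\infty,\infty]$. No policy with finite entropies and finite cost is excluded by this convention (\ref{app:adm}). Let $J^*(t,x;w)$ be the infimum of \eqref{cost} over admissible policies, and put
\[
m=a^2+\sigma^2,\qquad q=\frac{\sigma^2r_f^2}{a^2+\sigma^2},\qquad \rho_s=r_f^{-(T-s)} .
\]
The following is Theorem 1 of \cite{Cui2023}, with uniqueness added.

\begin{theorem}\label{thm:main}
For $0\le t\le T$ and $x\in\R$,
\begin{equation}\label{value}
\begin{split}
J^*(t,x;w)={}&q^{T-t}(x-\rho_tw)^2+\frac\lambda2(T-t)\ln\frac{m}{\pi\lambda}\\
&+\frac\lambda2\sum_{i=t+1}^T(T-i)\ln q-(w-b)^2 .
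\end{split}
\end{equation}
The infimum is attained by the Gaussian feedback policy
\begin{equation}\label{policy}
\pi^*(u;s,x,w)=\N\left(u\,\Big|-\frac{ar_f(x-\rho_sw)}{m},\ \frac{\lambda}{2m\,q^{T-s-1}}\right).
\end{equation}
Every optimal policy satisfies $\pi_s(u)=\pi^*(u;s,x_s,w)$ for almost every $u$, almost surely, for $t\le s<T$.
\end{theorem}

Two comments are in order. First, the proof explains why the mean in \eqref{policy} is free of $\lambda$ and the variance is free of $x$. Deviating from the classical control by $v$ in period $s$ costs exactly $mq^{T-s-1}v^2$, whatever the wealth and whatever the other deviations may be. Second, the variance in \eqref{policy} decreases with time precisely when $q<1$, that is, when $a^2>\sigma^2(r_f^2-1)$. The decay of exploration described by \cite{Cui2023} holds under this condition.

\section{Policy Improvement and Policy Convergence}

Fix $K\in\R$ and $B,C>0$, and let $J^0$ be the cost of the feedback policy
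\[
\pi^0_s(u;x,w)=\N\big(u\mid K(x-\rho_sw),\ \lambda BC^{T-s-1}\big).
\]
For $1\le k\le T-t$, the update carried out in Appendix B of \cite{Cui2023} is
\begin{equation}\label{update}
J^k(t,x;w)=\min_p\left\{\E J^{k-1}(t+1,r_fx+r_tu;w)+\lambda\int_\R p\ln p\right\},
\end{equation}
where $u$ is drawn from a density $p$ with finite second moment. Denote the minimizer by $\pi^k_t$. Thus $J^k$, written $J^{\pi^k}$ in that paper, is the cost of playing $\pi^k_t,\pi^{k-1}_{t+1},\dots,\pi^1_{t+k-1}$ and following the initial policy afterwards. Their Theorem 2 takes the following form.

\begin{theorem}\label{thm:iter}
Let $A=r_f^2+2ar_fK+mK^2$ and
\[
f(t)=\sum_{i=0}^{T-t-1}\left(\lambda mB(AC)^i-\frac\lambda2\ln(2\pi e\lambda BC^i)\right)-(w-b)^2 .
\]
For $0\le k\le T-t$,
\[
J^k(t,x;w)=A^{T-t-k}q^k(x-\rho_tw)^2+\frac\lambda2\sum_{i=0}^{k-1}\ln\frac{mA^{T-t-k}q^i}{\pi\lambda}+f(t+k).
\]
For $1\le k\le T-t$, we have $J^k(t,x;w)\le J^{k-1}(t,x;w)$ and
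\[
\pi^k_t(u;x,w)=\N\left(u\,\Big|-\frac{ar_f(x-\rho_tw)}{m},\ \frac{\lambda}{2mA^{T-t-k}q^{k-1}}\right).
\]
In particular, $k=T-t$ updates give \eqref{value} and \eqref{policy}.
\end{theorem}

\section{Conclusion}

Once each action is measured from the classical MV control, the exploratory problem has no dynamics left. It is a sum of $T-t$ one-period problems, each of which weighs a quadratic penalty against entropy and is solved by a Gaussian. This yields both theorems of \cite{Cui2023}, and the only facts used about the market are the two conditional moments in \eqref{moments}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write
\[
y_s=x_s-\rho_sw,\qquad \mu_s=-\frac{ar_f}{m}\,y_s,\qquad c_s=mq^{T-s-1},
\]
so that the density \eqref{policy} at $x_s$ is $g_s=\N(\,\cdot\mid\mu_s,\lambda/(2c_s))$.

\medskip
\noindent\emph{Step 1: complete the square.} Since $\rho_{s+1}=r_f\rho_s$, equation \eqref{wealth} gives $y_{s+1}=r_fy_s+r_su_s$. By \eqref{moments},
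\begin{equation}\label{square}
\E[y_{s+1}^2\mid\F_s,u_s]=r_f^2y_s^2+2ar_fy_su_s+mu_s^2=qy_s^2+m(u_s-\mu_s)^2 .
\end{equation}
Take expectations and iterate. As $y_T=x_T-w$, every policy satisfies
\begin{equation}\label{sum}
\E(x_T-w)^2=q^{T-t}y_t^2+\sum_{s=t}^{T-1}\E\int_\R c_s(u-\mu_s)^2\pi_s(u)\,du .
\end{equation}
All terms are nonnegative, so this holds in $[0,\infty]$, and a policy is admissible exactly when every summand is finite. The policy \eqref{policy} is admissible, since its summands equal $\lambda/2$.

\medskip
\noindent\emph{Step 2: add the entropy.} For $c>0$ and $\mu\in\R$, the density $g=\N(\,\cdot\mid\mu,\lambda/(2c))$ satisfies
$c(u-\mu)^2=\frac\lambda2\ln\frac{c}{\pi\lambda}-\lambda\ln g(u)$.
Hence, for any density $p$ with finite second moment,
\begin{equation}\label{gibbs}
\int_\R c(u-\mu)^2p(u)\,du+\lambda\int_\R p\ln p
=\frac\lambda2\ln\frac{c}{\pi\lambda}+\lambda\int_\R p\ln\frac pg
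\ \ge\ \frac\lambda2\ln\frac{c}{\pi\lambda},
\end{equation}
with equality if and only if $p=g$ almost everywhere. Indeed, $\ln z\le z-1$ gives $p\ln(p/g)\ge p-g$, strictly where $p\ne g$, and $p-g$ has integral zero. (Here $0\ln0=0$.) These bounds also show that $\int p\ln p$, and the cost \eqref{cost} of an admissible policy, are well defined in $(-\infty,\infty]$.

Insert \eqref{sum} into \eqref{cost} and apply \eqref{gibbs} with $(c,\mu,p)=(c_s,\mu_s,\pi_s)$. For every admissible policy,
\[
J^{\bpi}(t,x;w)\ \ge\ q^{T-t}y_t^2+\frac\lambda2\sum_{s=t}^{T-1}\ln\frac{mq^{T-s-1}}{\pi\lambda}-(w-b)^2,
\]
with equality if and only if $\pi_s=g_s$ almost everywhere, almost surely, for each $s$. With $i=s+1$, the right-hand side is \eqref{value}. \qed

\section{Proof of Theorem \ref{thm:iter}}

Under the initial policy, \eqref{square} gives $\E y_{s+1}^2=A\,\E y_s^2+\lambda mBC^{T-s-1}$, and $\int\pi^0_s\ln\pi^0_s=-\frac12\ln(2\pi e\lambda BC^{T-s-1})$. Iterating the first relation and summing the second yields
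\[
J^0(t,x;w)=A^{T-t}(x-\rho_tw)^2+f(t).
\]
Note that $A=q+m(K+ar_f/m)^2>0$.

For $\gamma>0$ and a given $y_s$, equations \eqref{square} and \eqref{gibbs} with $c=\gamma m$ show that
\[
\min_p\left\{\gamma\,\E y_{s+1}^2+\lambda\int_\R p\ln p\right\}=\gamma q\,y_s^2+\frac\lambda2\ln\frac{\gamma m}{\pi\lambda},
\]
with unique minimizer $\N(\,\cdot\mid\mu_s,\lambda/(2\gamma m))$. By \eqref{update}, $J^k(t,\cdot\,;w)$ is obtained from $J^0(t+k,\cdot\,;w)$ by applying this rule with $\gamma=A^{T-t-k}q^i$ for $i=0,\dots,k-1$ in turn. This gives the formulas for $J^k$ and $\pi^k_t$.

Choosing $p=\pi^0_t$ in \eqref{update} shows that $J^1\le J^0$. The right-hand side of \eqref{update} is monotone in $J^{k-1}$, so the inequality passes to all later iterates. Finally, for $k=T-t$ the powers of $A$ disappear and $f(T)=-(w-b)^2$, which leaves \eqref{value} and \eqref{policy}. \qed

\section{A Remark on Admissibility}\label{app:adm}

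This remark is not used above. It shows that entropy cannot offset an infinite variance inside the expectation in \eqref{cost}. Suppose that each $h_s=\int\pi_s\ln\pi_s$ is almost surely finite. (The value $-\infty$ has to be excluded in any formulation of the problem, and the value $+\infty$ rules out a finite cost.) Put
\[
V_s=\int_\R c_s(u-\mu_s)^2\pi_s(u)\,du,\qquad Z_s=q^{T-s}y_s^2+\lambda\sum_{j=t}^{s-1}h_j ,
\]
so that $Z_T$ is the bracket in \eqref{cost}. We claim that $\E Z_T^+<\infty$ implies admissibility.

By \eqref{gibbs} with $c=c_s/2$, there is a constant $L\ge0$ with $V_s/2+\lambda h_s\ge-L$ for all $s$; this is trivial where $V_s=\infty$. Given $\F_s$, the variable $Z_{s+1}$ is bounded below, and \eqref{square} gives
\[
\E[Z_{s+1}^+\mid\F_s]\ \ge\ Z_s+V_s+\lambda h_s\ \ge\ Z_s+V_s/2-L .
\]
Going down from $s=T-1$, we find that every $Z_s^+$ is integrable. Now go up from $s=t$. If $V_j$ is integrable for all $j<s$, then $Z_s\ge-\sum_{j=t}^{s-1}(L+V_j/2)$ has an integrable negative part, and the display shows that $V_s$ is integrable. Hence $\E x_T^2<\infty$ by \eqref{sum}.

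\end{document}
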